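\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\bfseries\normalsize SHARP SEPARATION THRESHOLDS FOR MAXIMUM LIKELIHOOD
CLUSTERING WITH MISSPECIFIED MIXTURES OF ELLIPTICALLY-SYMMETRIC DISTRIBUTIONS}
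\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A mixture of $K$ elliptically-symmetric densities is fitted by maximum likelihood
to a population of $K$ nonparametric clusters. Matching upper and lower bounds are
given for the separation that guarantees recovery of the clusters. Its logarithm
is governed by the likelihood gained from splitting a cluster, divided by the
smallest cluster proportion. For Gaussian mixtures and log-concave clusters this
gain is bounded by a universal constant, so the threshold does not depend on the
dimension or on the covariance matrices. Above the threshold the misclassification
rate is exponentially small. This extends to EM fixed points of high likelihood
and to finite samples. For Student-t clusters, in contrast, an unconstrained
Gaussian mixture needs a separation that is exponential in the dimension, while a
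t-mixture with any fixed degrees of freedom needs only a bounded one.
\end{abstract}

\section{Introduction}\label{sec:intro}

In model-based clustering a finite mixture is fitted by maximum likelihood (ML),
and its components are read as clusters. The true clusters will rarely belong to
the fitted family. The estimator then converges to a maximiser of the population
likelihood, the ML functional. Results of this type start with \cite{pollard} for
$K$-means. Under the eigenratio constraint (ERC) of \cite{hathaway} they were
obtained for Gaussian mixtures in \cite{ggmm}, and for mixtures of
elliptically-symmetric distributions (ESD) by Coretto and Hennig \cite{ch}.

Whether the ML functional finds the true clusters is a separate question. It is
shown in \cite{ch} that it does so in the limit in which $K$ fixed distributions
are moved infinitely far apart. The dimension and the ERC are fixed in that limit,
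and the result does not say how much separation is enough. Less extreme
configurations, fixed sample sizes and local optima are all left open there.

The difficulty is that a misspecified likelihood rewards splitting a cluster. If
the reward exceeds the cost of merging two other clusters, the maximiser will make
the exchange. With free scatter matrices, merging two clusters at distance $\Delta$
costs only about $\log\Delta$ per observation, while the reward in dimension $p$
can be of order $p$. The separation required in \cite{ch} could therefore be
exponential in $p$. We show that it sometimes is, and identify when it is not.

Finite separation conditions are known for other methods. Spectral algorithms
cluster log-concave mixtures whose means are far apart relative to the largest
standard deviation \cite{am,ksv}. Optimal conditions of this kind for clusters
with bounded covariance are given in \cite{dklp}, whose ``no large sub-cluster''
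condition plays a role similar to that of our splitting gain. Affine invariant
guarantees exist for a $K$-means program with a common covariance matrix under a
transportation inequality \cite{ddw}, and for sum-of-squares algorithms under
certifiable concentration and anti-concentration \cite{bk}. A least squares EM
algorithm for two rotation invariant log-concave components is analysed in
\cite{qzc}. Boedihardjo and Xie \cite{bx} use concentration of quadratic forms to
separate two log-concave laws with \emph{known} means and covariances, and ask when
such laws can be recovered from unlabelled data. We know of no earlier
determination of the separation needed by the misspecified mixture likelihood with
free scatter matrices.

The contributions are the following, with $\xi_*$ the smallest cluster proportion.
\begin{enumerate}[label=(\textit{\roman*})]
\item For general ESD families and general clusters, the critical value of
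$\log\Delta$ is of order $\Gamma/\xi_*$, where $\Gamma$ is the likelihood gain
from splitting one cluster. Theorem~\ref{thm:suff} gives sufficiency and
Theorem~\ref{thm:nec} gives necessity.
\item Gaussian mixtures recover \emph{all} log-concave clusters once an affine
invariant log-separation exceeds $C/\xi_*$, with $C$ universal
(Theorem~\ref{thm:lc}). The clusters may differ in location or only in covariance.
The threshold and the error exponent are optimal up to constants. The result covers
every EM fixed point of sufficiently high likelihood, and Theorem~\ref{thm:sample}
is a version for finite samples.
\item For clusters with a random scale, such as Student-t clusters, the choice of
ESD family changes the threshold exponentially. It is $e^{\Theta(p)}$ for the
unconstrained Gaussian mixture and $O(1)$ for every t-mixture
(Theorem~\ref{thm:t}).
\end{enumerate}
Part (\textit{i}) is elementary. Parts (\textit{ii}) and (\textit{iii}) use the
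recent solutions of the slicing problem \cite{kl} and of the
Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{bkl,sz}. Some input of this
depth is unavoidable, because (\textit{ii}) implies the thin-shell theorem, see
Remark~\ref{rmk:shell}.

Section~\ref{sec:model} defines the model, the splitting gain and the separation
measures. Section~\ref{sec:general} treats general clusters, and
Section~\ref{sec:lc} log-concave ones. Section~\ref{sec:t} compares Gaussian and
Student-t mixtures. Section~\ref{sec:sample} deals with finite samples, and
Section~\ref{sec:concl} discusses what remains open.

\section{Elliptical mixtures fitted to nonparametric clusters}\label{sec:model}

The letters $c,C$ denote positive universal constants that may change from line to
line. Dependence on other quantities is indicated. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator
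norms, $y_+=\max(y,0)$, and $\KL$ for the Kullback--Leibler divergence.

\subsection{Clustering by maximum likelihood}

Let $g:[0,\infty)\to[0,\infty)$ be continuous and non-increasing, and such that
$g(|x|^2)$ is a density on $\R^p$. The ESD family $\cF$ consists of the densities
\[
f(x;\kappa)=\det(\Sigma)^{-1/2}\,g\big((x-\mu)\T\Sigma^{-1}(x-\mu)\big),
\qquad \kappa=(\mu,\Sigma),\quad \Sigma\succ0 .
\]
The Gaussian density is written $\phi(x;\kappa)$. For
$\theta=(\pi_j,\kappa_j)_{j\le K}$ with proportions $\pi_j$, put
\[
F_j=f(\cdot\,;\kappa_j),\qquad \psi=\sum_{j=1}^K\pi_jF_j,\qquad
\tau_j=\frac{\pi_jF_j}{\psi}.
\]
A point $x$ is assigned to the smallest index $\cl(x,\theta)$ maximising
$\pi_jF_j(x)$. For $\gamma\in[1,\infty]$, let $\Theta_\gamma$ be the set of
$\theta$ for which the largest eigenvalue of $\Sigma_1,\dots,\Sigma_K$ is at most
$\gamma$ times the smallest. Thus $\gamma=\infty$ means no constraint. The
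population and sample log-likelihoods are
\[
L(\theta)=\int\log\psi\,dP,\qquad \ell_n(\theta)=\frac1n\sum_{i=1}^n\log\psi(X_i).
\]
Throughout, $P=\sum_{k=1}^K\xi_kQ_k$ with $K\ge2$ and $\xi_*=\min_k\xi_k>0$, so
that $K\le1/\xi_*$. Expectation under $Q_k$ is $\E_k$. The misclassification rate is
\[
\err(\theta)=\min_{\sigma}\sum_k\xi_k\,Q_k\{\cl(\cdot,\theta)\ne\sigma(k)\},
\]
where $\sigma$ runs over the permutations of $\{1,\dots,K\}$.

\subsection{The splitting gain}

For each cluster fix a reference density $G_k=f(\cdot\,;\tilde\kappa_k)$ with
$\E_k|\log G_k|<\infty$. The usual choice is the best single fit to $Q_k$. Put
$\tilde\theta=(\xi_k,\tilde\kappa_k)_{k\le K}$ and
\[
W_{kj}=\log\frac{F_j}{G_k},\qquad
L^\circ=\sum_k\xi_k\E_k\log(\xi_kG_k)\le L(\tilde\theta).
\]
The \emph{splitting gain} is $\Gamma=\min(K\Gamma_1,\Gamma_2)$, where
\begin{equation}\label{eq:gain}
\Gamma_r=\max_k\,\sup_{F\in\cF}
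\Big\|\Big(\log\frac F{G_k}\Big)_+\Big\|_{L^r(Q_k)} .
\end{equation}
Note that $\Gamma_1\le\Gamma$. The gain depends on the shapes of the clusters and
not on their positions. If each $Q_k$ has density $G_k$, Markov's inequality gives
$\Gamma_1\le1$.

To interpret the gain, let $L_m(Q)$ be the supremum of $\int\log\psi\,dQ$ over all
mixtures with $m$ components. Suppose that $G$ attains $L_1(Q)$, and let
$\Gamma_1(Q)$ be the corresponding supremum in \eqref{eq:gain}. Since
$(F+G)/2\ge\max(F,G)/2$, and a mixture is at most its largest component,
\begin{equation}\label{eq:L2L1}
\Gamma_1(Q)-\log2\le L_2(Q)-L_1(Q)\le2\Gamma_1(Q).
\end{equation}

\subsection{Measures of separation}

For positive definite matrices let
$S(A,A')=\log\det\frac{A+A'}2-\frac12\log\det(AA')$. Sra \cite{sra} proved that
$\sqrt S$ is a metric. For two parameters $\kappa,\kappa'$, or the densities they
index, define
\[
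\Delta^2=(\mu-\mu')\T\Big(\frac{\Sigma+\Sigma'}2\Big)^{-1}(\mu-\mu'),
\]
\[
B=\tfrac12S(\Sigma,\Sigma')+\tfrac18\Delta^2,\qquad
D=\tfrac12S(\Sigma,\Sigma')+\tfrac12\log(1+\Delta^2/4).
\]
All three are affine invariant, and $D\le B$. For Gaussian densities, $B$ is the
Bhattacharyya distance and $D$ is the average loss from fitting one Gaussian to
both. We write $\Delta_*,B_*,D_*$ for the minima over the pairs
$\tilde\kappa_k,\tilde\kappa_l$ with $k\ne l$.

\begin{lemma}\label{lem:geo}
Let $F,F',G$ be Gaussian densities.
\begin{enumerate}[label=(\alph*)]
\item $\sqrt D$ is a metric.
\item There is a Gaussian density $H$, whose inverse covariance matrix is the
average of those of $F$ and $G$, such that
\begin{equation}\label{eq:mid}
\sqrt{FG}=e^{-B(F,G)}H,\qquad\text{that is,}\qquad
\log\frac FG=2\log\frac HG-2B(F,G).
\end{equation}
Moreover $B(F,G)\le\KL(G\|F)/2$.
\item If $B(F,F')\le t$, then $B(F,G)\le C_t\,(1+B(F',G))$.
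\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix
$N_\kappa=\big(\begin{smallmatrix}\Sigma+\mu\mu\T&\mu\\ \mu\T&1\end{smallmatrix}\big)$
has determinant $\det\Sigma$. The average of $N_\kappa$ and $N_{\kappa'}$ has the
same form, with scatter $\frac12(\Sigma+\Sigma')+\frac14(\mu-\mu')(\mu-\mu')\T$.
Hence $D=\frac12S(N_\kappa,N_{\kappa'})$.

(b) Complete the square. The last claim is Jensen's inequality.

(c) The eigenvalues of $\Sigma^{-1}\Sigma'$ lie in $[1/C_t,C_t]$, and
$|\Sigma^{-1/2}(\mu-\mu')|\le C_t$. Therefore
$\Delta(F,G)\le C_t(1+\Delta(F',G))$. For the other term of $B$ use the triangle
inequality for $\sqrt S$.
\end{proof}

\section{The separation threshold for general clusters}\label{sec:general}

Call $F\in\cF$ \emph{$b$-remote} from $G\in\cF$ on a set $T$ if there are
$H,H'\in\cF$ with
\begin{equation}\label{eq:remote}
\min(F,G)\le e^{-b}\max(H,H')\quad\text{on }T .
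\end{equation}
Wherever a remote $F$ competes with $G$, another member of the family beats $G$ by
a wide margin. The splitting gain limits how often this can happen. By
\eqref{eq:mid}, two Gaussian densities are $B(F,G)$-remote on $\R^p$. The next
lemma provides a substitute for an arbitrary generator.

\begin{lemma}\label{lem:remote}
Let $G=f(\cdot\,;0,I)$, $F=f(\cdot\,;\mu,\Sigma)$, $\rho>0$ and
$y=|\mu|^2/\rho\ge1$. Then $F$ is $\frac18\log(y/16)$-remote from $G$ on
$T=\{|x|^2\le p\rho\}$.
\end{lemma}

\begin{proof}
Put $\lambda=\det(\Sigma)^{1/p}$ and $A=\lambda\Sigma^{-1}$, so that $\det A=1$.
With $q(x)=|x|^2$ and $q'(x)=(x-\mu)\T A(x-\mu)$ we have $G=g(q)$ and
$F=\lambda^{-p/2}g(q'/\lambda)$. It suffices to find $h(x)=(x-m)\T A_h(x-m)$ with
$A_h\succ0$,
\[
h\le\max(q,q')\ \text{ on }T,\qquad\det A_h\ge y^{1/4}/2 .
\]
Indeed, $H=\det(A_h)^{1/2}g(h)$ then satisfies \eqref{eq:remote} where $q\ge q'$,
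and $H'=\det(A_h/\lambda)^{1/2}g(h/\lambda)$ satisfies it where $q'\ge q$.

Completing the square gives $(q+q')/2=h_0+z$, where $h_0$ has the required form with
matrix $(I+A)/2$, and $z=\frac12\mu\T(I+A^{-1})^{-1}\mu$. In terms of the
eigenvalues $a_i$ of $A$,
\[
\det\frac{I+A}2=\prod_i\frac{1+a_i}{2\sqrt{a_i}},
\]
and every factor is at least one. If some $a_i\le y^{-1/2}$, take $h=h_0$.

Otherwise $w:=z/(p\rho)\ge\sqrt y/(4p)$, and $z\ge wq$ on $T$. If $w\le2$, then on $T$
\[
h_0\le\tfrac12q'+(\tfrac12-w)q\le\max(\tfrac12,1-w)\max(q,q'),
\]
and we take $h=(1+w/2)h_0$. If $w>2$, then $q'\ge2z-q\ge(1+w/2)q$ on $T$, and we
take $h=(1+w/2)q$. In both cases
$\det A_h\ge(1+w/2)^p\ge1+\sqrt y/8\ge y^{1/4}/2$.
\end{proof}

\begin{proposition}\label{prop:main}
Let $s\ge0$, $0\le\eps\le1/K$, and $Q_k(T_k)\ge1-\eps$ for all $k$. Suppose that
\begin{equation}\label{eq:b}
b\ge50\,(1+\Gamma+s)/\xi_* .
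\end{equation}
Let $L(\theta)\ge L^\circ-s$. Suppose that for each $j$ there is an index
$\sigma(j)$ such that $F_j$ is $b$-remote from $G_k$ on $T_k$ for all
$k\ne\sigma(j)$. Then $\sigma$ is a permutation. If the components are numbered so
that $\sigma(j)=j$, the sets
$M_k=\{\cl(\cdot,\theta)\ne k\}\cup\{\pi_kF_k\le e^{-b/2}G_k\}$ satisfy
\begin{equation}\label{eq:Mk}
\sum_k\xi_kQ_k(M_k)\le\eps+\frac{16\,(1+\Gamma+s)}b\le\eps+0.32\,\xi_* .
\end{equation}
For cluster $k$, the supremum in \eqref{eq:gain} may be restricted to
$F_1,\dots,F_K$ and the densities $H,H'$ that witness remoteness from $G_k$.
\end{proposition}

\begin{proof}
Let $J_k=\sigma^{-1}(k)$, and let $u$ be the number of empty $J_k$. Then
$|J_k|\le1+u$. Define $M_k$ as the set of $x$ for which $j=\cl(x,\theta)$ satisfies
$j\notin J_k$ or $\pi_jF_j(x)\le e^{-b/2}G_k(x)$. This is the set in the statement
when $J_k=\{k\}$. With empty maxima equal to zero, put
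\[
U_k=\max_{j\in J_k}(W_{kj})_+,\qquad
V_k=\max_{j\notin J_k}\big(W_{kj}+\tfrac b2\ind_{T_k}\big)_+ .
\]
Clearly $\E_kU_k\le(1+u)\Gamma$.

\emph{Step (a): $\E_kV_k\le3\Gamma$.} Fix $j\notin J_k$ and let
$Z=(\log(\max(H,H')/G_k))_+$. On $T_k$, \eqref{eq:remote} gives
$\min(W_{kj},0)+b\le Z$, and therefore
\[
(W_{kj}+b/2)_+\le\big((W_{kj})_++Z\big)\,\ind\{Z\ge b/2\}.
\]
Since $\E_kZ\le2\Gamma_1$, summing over $j$ yields $\E_kV_k\le3K\Gamma_1$. Suppose
now that $\Gamma=\Gamma_2$. On $T_k$ use $\ind\{Z\ge b/2\}\le2Z/b$ and
$\E_kZ^2\le2\Gamma_2^2$, and off $T_k$ use the Cauchy--Schwarz inequality. This gives
\[
\E_kV_k\le7K\Gamma_2^2/b+\sqrt{K\eps}\,\Gamma_2\le3\Gamma .
\]

\emph{Step (b): a pointwise bound.} With $\Pi_k=\sum_{j\in J_k}\pi_j$, the ratio
$\psi/G_k$ is at most
\[
(\Pi_k+e^{-b/2})e^{U_k+V_k}\ \text{ on }T_k,\qquad
Ke^{V_k-b/2}\ \text{ on }T_k\cap M_k,\qquad
e^{U_k+V_k}\ \text{ off }T_k .
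\]
The middle bound uses $\psi\le K\max_j\pi_jF_j$. Put
$a_k=(\log((\Pi_k+e^{-b/2})/\xi_k))_+$. As $\log(K/\xi_k)\le2/\xi_*\le b/4$,
\[
\log\frac{\psi}{\xi_kG_k}\le
U_k+V_k+a_k+\ind_{T_k^c}\log\frac1{\xi_k}-\frac b4\,\ind_{T_k\cap M_k}.
\]

\emph{Step (c): integration.} From $\log y\le y/2$ we get
$\sum_k\xi_ka_k\le(1+Ke^{-b/2})/2\le1$. Also
$\eps\sum_k\xi_k\log(1/\xi_k)\le\eps\log K\le1$. Hence $L(\theta)\ge L^\circ-s$ implies
\[
\frac b4\sum_k\xi_kQ_k(T_k\cap M_k)\le(4+u)\Gamma+2+s .
\]
If $J_k$ is empty then $M_k=\R^p$, so the left side is at least
$bu\xi_*/8\ge6u(1+\Gamma+s)$. This forces $u=0$, and \eqref{eq:Mk} follows.
\end{proof}

\begin{theorem}[Sufficient separation]\label{thm:suff}
Define $b$ and $\eps$ in one of the following ways.
\begin{enumerate}[label=(\alph*)]
\item For an arbitrary generator, choose $\rho>0$ and $\eps\le1/K$ with
$Q_k\{|\tilde\Sigma_k^{-1/2}(x-\tilde\mu_k)|^2>p\rho\}\le\eps$ for all $k$, and let
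$b=\frac18\log(\Delta_*^2/(64\rho))$.
\item For the Gaussian generator, let $b=D_*/4$ and $\eps=0$.
\end{enumerate}
If $s\ge0$ and $b\ge50(1+\Gamma+s)/\xi_*$, then every $\theta$ with
$L(\theta)\ge L(\tilde\theta)-s$ satisfies
\[
\err(\theta)\le\eps+16\,(1+\Gamma+s)/b .
\]
In particular this holds, with $s=0$, for every maximiser of $L$ over any
$\Theta_\gamma$ that contains $\tilde\theta$.
\end{theorem}

\begin{proof}
(a) If $\tilde\mu_k-\tilde\mu_l=\tilde\Sigma_k^{1/2}v+\tilde\Sigma_l^{1/2}v'$, the
Cauchy--Schwarz inequality gives $\Delta_*^2\le2(|v|^2+|v'|^2)$. So for each $j$ we
have $|\tilde\Sigma_k^{-1/2}(\mu_j-\tilde\mu_k)|\ge\Delta_*/2$ for all $k$ with at
most one exception. Apply Lemma~\ref{lem:remote} after an affine transformation, and
then Proposition~\ref{prop:main}.

(b) By Lemma~\ref{lem:geo}(a), for each $j$ we have
$B(F_j,G_k)\ge D(F_j,G_k)\ge D_*/4$ for all $k$ with at most one exception. Apply
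\eqref{eq:mid} and Proposition~\ref{prop:main}.
\end{proof}

The converse needs a mild condition on the generator.

\begin{assumption}\label{asm:g}
The following two integrals are finite:
\[
\ell_0=\int g(|x|^2)\log g(|x|^2)\,dx,\qquad
\omega=\int g(|x|^2)\log\frac{g(|x|^2)}{g(|x|^2+1)}\,dx .
\]
\end{assumption}

For the Gaussian generator $\omega=1/2$. For the $t_\nu$ generator
$\omega\le\frac{\nu+p}2\E(\nu+|X|^2)^{-1}=1/2$, where $X$ has density $g(|x|^2)$.

\begin{theorem}[Necessary separation]\label{thm:nec}
Let Assumption~\ref{asm:g} hold. Let $Q$ have a density with finite differential
entropy, and $L_1(Q)>-\infty$. Let $0<\xi\le1/4$ and $\delta>0$ satisfy
\begin{equation}\label{eq:nec}
\tfrac12\log(1+\delta^2/4)+\omega<\frac{L_2(Q)-L_1(Q)}{4\xi}.
\end{equation}
For a unit vector $e$, let $K=3$ and
\[
P=\xi f(\cdot\,;0,I)+\xi f(\cdot\,;\delta e,I)+(1-2\xi)\,Q(\cdot-me).
\]
There are $\eta>0$ and $m_0,\gamma_0<\infty$ such that, for $m\ge m_0$ and
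$\gamma\in[\gamma_0,\infty]$, every $\theta\in\Theta_\gamma$ with
$L(\theta)\ge\sup_{\Theta_\gamma}L-\eta$ has $\err(\theta)>\xi/2$.
\end{theorem}

\begin{proof}
Put $L^\dagger=2\xi(\log(2\xi)+\ell_0)+(1-2\xi)(\log(1-2\xi)+L_1(Q))$. The theorem
follows from two statements.
\begin{description}
\item[S1] There are $\eta>0$ and $\gamma_0<\infty$ with
$\sup_{\Theta_{\gamma_0}}L\ge L^\dagger+2\eta$ for all $m$.
\item[S2] If $m\to\infty$ and $\err(\theta_m)\le\xi/2$, then
$\limsup L(\theta_m)\le L^\dagger$.
\end{description}

\emph{Proof of S1.} For vectors $z,d$ and real $t$,
\begin{equation}\label{eq:stretch}
(z+td)\T(I+dd\T)^{-1}(z+td)\le|z|^2+t^2,
\end{equation}
because the left side is the minimum of $|z'|^2+t'^2$ subject to $z'+t'd=z+td$. Give
weight $2\xi$ to the component $(\delta e/2,\,I+\delta^2ee\T/4)$. By
\eqref{eq:stretch} its expected log-density on each of the first two clusters is at
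least $\ell_0-\omega-\frac12\log(1+\delta^2/4)$. Give the remaining weight to the
translate of a fixed, nearly optimal two-component fit to $Q$. Now use \eqref{eq:nec}.

\emph{Proof of S2.} Here constants may depend on everything except $m$. We may assume
that $L(\theta_m)\ge L^\dagger$ and $Q_k\{\cl=k\}\ge1/2$ for each $k$. Let $u_k$ be
the density of $Q_k$. Then $\E_k(\log(\psi/u_k))_+\le\E_k(\psi/u_k)\le1$. As
$L(\theta_m)$ is bounded below, the negative part of $\log(\psi/u_k)$ also has
bounded expectation. By Markov's inequality, $\pi_kF_k\ge\psi/3\ge cu_k$ on a set of
$Q_k$-probability at least $1/4$. Discard the points that are far from the location of
cluster $k$, or where $u_k$ is very small or very large. Then $\pi_kF_k\ge c$ on a set
of volume at least $c$, contained in a ball of fixed radius around that location.

Put $v=\det(\Sigma_k)^{1/2}$. It is bounded above because $g$ is bounded. It is
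bounded below because $\vol\{F_k\ge c\}=v\vol\{g(|x|^2)\ge cv\}$, which tends to zero
with $v$ by dominated convergence. Hence $\{F_k\ge c\}$ lies in an ellipsoid
$\{|\Sigma_k^{-1/2}(x-\mu_k)|\le C\}$. This ellipsoid meets the ball in volume at
least $c$, so the smallest eigenvalue of $\Sigma_k$ is bounded below. It follows that
$\kappa_k$, taken relative to the location of cluster $k$, stays in a compact set, and
that $\pi_k$ is bounded below.

Pass to a subsequence along which these parameters converge, and denote the limits by
the same letters. The densities $\psi$ are uniformly bounded, so Fatou's lemma gives,
with $\bar u=(u_1+u_2)/2$,
\[
\limsup L(\theta_m)\le2\xi\int\bar u\log(\pi_1F_1+\pi_2F_2)
+(1-2\xi)\big(\log\pi_3+L_1(Q)\big).
\]
By Gibbs' inequality and convexity of $t\log t$, the integral is at most
$\log(\pi_1+\pi_2)+\int\bar u\log\bar u\le\log(\pi_1+\pi_2)+\ell_0$. Maximising over
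the weights gives $L^\dagger$.
\end{proof}

\begin{remark}\label{rmk:match}
In Theorem~\ref{thm:nec} take as references the true densities of the first two
clusters and a best fit to $Q$. Then $\Delta_*=\delta$ for large $m$. Suppose that
$\Gamma_1(Q)\ge2$ and that $\gamma$ is large. Theorem~\ref{thm:suff}(a) with
$\eps=\xi/6$ gives $\err\le\xi/2$ for the ML functional when
$\log(\delta^2/\rho)\ge C\,\Gamma_1(Q)/\xi$. By \eqref{eq:L2L1},
Theorem~\ref{thm:nec} gives $\err>\xi/2$ when
$\log(1+\delta^2/4)+2\omega\le c\,\Gamma_1(Q)/\xi$. Apart from the additive terms
$\log\rho$ and $\omega$, the bounds agree up to a universal factor, and they do so for
each individual shape $Q$. In the Gaussian case $\rho$ is not needed and $\omega=1/2$.
\end{remark}

\section{The Gaussian ML functional for log-concave clusters}\label{sec:lc}

\begin{assumption}\label{asm:lc}
The generator is Gaussian. Each $Q_k$ has a log-concave density, with mean
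$\tilde\mu_k$ and covariance matrix $\tilde\Sigma_k$.
\end{assumption}

This allows skew normal clusters and uniform distributions on arbitrary convex bodies.
A random vector is isotropic if it has mean zero and covariance matrix $I$. For $X$
isotropic and log-concave in $\R^p$ we use the following known results.
\begin{enumerate}[label=(F\arabic*)]
\item $\Var h(X)\le C\,\E|\nabla h(X)|^2$ for all locally Lipschitz $h$. This is the
KLS theorem, \cite[Theorem~1.1]{bkl}; see also \cite{sz,bkas}.
\item Every $k$-dimensional orthogonal projection of $X$ has a density bounded by
$C_1^k$, with $C_1\ge1$ universal. This is the slicing theorem \cite{kl}, combined
with \cite{fradelizi}. For $k=1$ the density is at most $1$ \cite{lv}.
\item $\Pr\{|h(X)|\le t\,\E|h(X)|\}\le C\sqrt t$ for every nonzero polynomial $h$ of
degree at most two \cite[Theorem~8]{cw}.
\end{enumerate}
We recall a standard consequence of (F1). For centred $h$ and $r\ge2$, apply it to
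$|h|^{r/2}$ and use $(\E|h|^{r/2})^2\le\E h^2\,\E|h|^{r-2}$ and H\"older's
inequality. This gives $\|h\|_r\le Cr\|\nabla h\|_r$. For
$h(x)=x\T Ax+v\T x+\text{const}$ with $A$ symmetric, apply this bound to $h$ and to
the Lipschitz function $|\nabla h|$. Markov's inequality then gives
\begin{equation}\label{eq:quad}
\Pr\big\{|h-\E h|>Cr(\|A\|_F+|v|)+Cr^2\|A\|_{op}\big\}\le e^{-r},\qquad r\ge2 .
\end{equation}

\begin{lemma}\label{lem:tail}
Let $X$ be isotropic and log-concave, $G=\phi(\cdot\,;0,I)$,
$F=\phi(\cdot\,;\mu,\Sigma)$ and $W=\log(F/G)(X)$. Put $d=-\E W=\KL(G\|F)$ and
$\alpha=\max(1,\|\Sigma^{-1}\|_{op})$. For $y\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $\Pr\{W>y\}\le Ce^{-c\sqrt y}$. Hence $\Gamma\le\Gamma_2\le C$ under
Assumption~\ref{asm:lc}.
\item $\Pr\{W<-2d-y\}\le Ce^{-c\sqrt{y/\alpha}}$, and $\alpha\le2+4d$.
\item If $0<\pi\le1$ and $\Pr\{\pi e^W>e^{-y}\}\ge1/2$, then
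$d+\log(1/\pi)\le C(1+y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rotate so that $\Sigma^{-1}$ is diagonal with entries $a_i$. Then
\[
2W=\sum_i\big(\log a_i-a_i(x_i-\mu_i)^2+x_i^2\big),\qquad
2d=\sum_i\big(a_i-1-\log a_i+a_i\mu_i^2\big).
\]
We use the elementary inequality $(a-1)^2\le2\max(a,1)(a-1-\log a)$.

(a) The directions in which $F$ is very narrow are treated separately. Let
$J=\{i:a_i>a_0\}$ with $a_0=(4\pi eC_1^2)^2$, and write
\begin{equation}\label{eq:split}
W=U+h,\qquad U=|J|+\tfrac12\sum_{i\in J}\big(\log a_i-a_i(x_i-\mu_i)^2\big).
\end{equation}
By (F2) and a Gaussian integral,
\begin{equation}\label{eq:U}
\E e^{U/2}\le\prod_{i\in J}C_1\sqrt{4\pi e}\;a_i^{-1/4}\le1,
\end{equation}
so $\Pr\{U>y\}\le e^{-y/2}$. The polynomial $h$ has mean $-m$, where
\[
2m=|J|+\sum_{i\notin J}\big(a_i-1-\log a_i+a_i\mu_i^2\big).
\]
Its coefficients are $A_{ii}=1/2$, $v_i=0$ for $i\in J$, and $A_{ii}=(1-a_i)/2$,
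$v_i=a_i\mu_i$ otherwise. Therefore
\begin{equation}\label{eq:h}
\|A\|_{op}\le C,\qquad\|A\|_F^2+|v|^2\le Cm .
\end{equation}
By \eqref{eq:quad}, with probability at least $1-e^{-r}$ we have
$h\le-m+Cr\sqrt m+Cr^2\le C'r^2$.

(b) The coefficients of $W$ itself satisfy $\|A\|_{op}\le\alpha$ and
$\|A\|_F^2+|v|^2\le C\alpha d$. Apply \eqref{eq:quad} and
$Cr\sqrt{\alpha d}\le d+C'r^2\alpha$. The bound on $\alpha$ follows from
$a-1-\log a\ge a/2-1$.

(c) By (a), the event $\log(1/\pi)-y<W\le C$ has probability at least $1/4$. Thus
$\log(1/\pi)\le y+C$ and $\Pr\{|W|\le y+C\}\ge1/4$. By (F3),
$d\le\E|W|\le C(1+y)$.
\end{proof}

Call $\theta$ an \emph{EM fixed point} if, for each $j$, $\pi_j=\int\tau_j\,dP>0$ and
the distribution $\tau_jP/\pi_j$ has mean $\mu_j$ and covariance matrix $\Sigma_j$.
Every local maximiser of $L$ with positive weights and inactive ERC is of this kind.

\begin{theorem}[Dimension-free recovery]\label{thm:lc}
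There are universal constants $C_0,c_0,c>0$ with the following property. Let
Assumption~\ref{asm:lc} hold, and $D_*\ge C_0/\xi_*$. Then $L$ attains its maximum on
every $\Theta_\gamma$, $\gamma\le\infty$, that contains $\tilde\theta$. Let $\theta$ be
\begin{enumerate}[label=(\alph*)]
\item such a maximiser, or
\item an EM fixed point with $L(\theta)\ge L(\tilde\theta)-c_0\xi_*D_*$.
\end{enumerate}
Then the components can be numbered so that
\begin{equation}\label{eq:lc}
\err(\theta)+\max_k\big\{|\pi_k-\xi_k|+\KL(G_k\|F_k)\big\}
\le e^{-c\sqrt{B_*}}\le e^{-c\Delta_*/\sqrt8}.
\end{equation}
\end{theorem}

\begin{proof}
Let $d_k=\KL(G_k\|F_k)=-\E_kW_{kk}$. Let $\alpha_k$ be the quantity $\alpha$ of
Lemma~\ref{lem:tail} for $F_k$, in coordinates that make $Q_k$ isotropic. A universal
constant $c_1\le1$ is specified in the proof of S4. We choose $\eta\le1/4$ small in
terms of $c_1$, then $c_0=\eta/100$, and finally $C_0$ large.

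For $b\ge D_*/4$, write $\epsilon_b$ for any quantity of absolute value at most
$e^{-c\sqrt b}$. Since $b$ is large and $K\le1/\xi_*\le b$, constants and fixed powers
of $b$, $K$ and $1/\xi_*$ can be absorbed into $\epsilon_b$. We prove four statements.
\begin{description}
\item[S1] Any $\theta$ with $L(\theta)\ge L(\tilde\theta)-c_0\xi_*D_*$ can be numbered
so that $B(F_j,G_k)\ge D_*/4$ for $j\ne k$, and
\[
d_k+\log(1/\pi_k)\le C\eta D_*,\qquad\sum_k\xi_k\E_k(1-\tau_k)\le0.4\,\xi_* .
\]
\item[S2] For such $\theta$, let $b\ge D_*/4$ satisfy $B(F_j,G_k)\ge b$ for all
$j\ne k$, and put $Z_k=(-W_{kk}-c_1b/4)_+$. For every Gaussian $F$ with
$B(F,G_k)\ge c_1b$,
\[
\E_k\log\Big(1+\frac F{\pi_kF_k}\Big)\le\epsilon_b+\E_kZ_k,\qquad
\E_k(-\log\tau_k)\le\epsilon_b+\E_kZ_k .
\]
Moreover $\E_kZ_k\le\epsilon_b+d_k/2$, and $\E_kZ_k=\epsilon_b$ if $\alpha_k\le C$.
\item[S3] In case (a), the left side of \eqref{eq:lc} is $\epsilon_b$ for any such $b$.
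\item[S4] The same holds in case (b).
\end{description}
By S1 the set $\{L\ge L(\tilde\theta)\}$ lies in a compact set on which $L$ is
continuous, so the maximum is attained. S3 and S4 with $b=D_*/4$ give $d_j\le1$. Then
Lemma~\ref{lem:geo}(b),(c) gives $B(F_j,G_k)\ge cB_*$ for $j\ne k$. A second
application, with $b=\max(D_*/4,cB_*)$, proves \eqref{eq:lc}.

\medskip\emph{Proof of S1.} Choose $\sigma$ as in the proof of
Theorem~\ref{thm:suff}(b). Apply Proposition~\ref{prop:main} with the smaller level
$b=\eta D_*$, with $\eps=0$ and $s=c_0\xi_*D_*$. Condition \eqref{eq:b} holds because
$\Gamma\le C$. So $\sigma$ is a permutation and $Q_k(M_k)\le0.32$, and
Lemma~\ref{lem:tail}(c) gives the bound on $d_k+\log(1/\pi_k)$.

By \eqref{eq:mid} and Lemma~\ref{lem:tail}(a), $\max_{j\ne k}W_{kj}\le-D_*/4$ outside a
set of $Q_k$-probability $\epsilon_{D_*}$. Outside this set and $M_k$ we have
$1-\tau_k\le e^{-D_*/8}$. The last claim now follows from \eqref{eq:Mk}.

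\medskip\emph{Proof of S2.} Put $b_1=c_1b$ and $Y=(\log(F/G_k)+b_1)_+$. By
\eqref{eq:mid}, $Y\le2(\log(H/G_k)-b_1/2)_+$, so $\E_kY=\epsilon_b$ by
Lemma~\ref{lem:tail}(a). For small $\eta$, S1 gives $\log(1/\pi_k)\le b_1/4$ and
$2d_k\le b_1/8$. Hence
\[
\log\Big(1+\frac F{\pi_kF_k}\Big)\le\log\big(1+e^{-b_1/2}e^{Y+Z_k}\big)
\le e^{-b_1/2}+Y+Z_k .
\]
The same argument applies to
$-\log\tau_k\le\log(1+\max_{j\ne k}F_j/(\pi_kF_k))$, with $Y$ replaced by a sum of
$K-1$ terms. Integrating Lemma~\ref{lem:tail}(b) gives
$\E_kZ_k\le C\alpha_ke^{-c\sqrt{b/\alpha_k}}$. This is $\epsilon_b$ if
$\alpha_k\le C$, and in particular if $d_k\le1$. If $d_k>1$, then
$\alpha_k\le6d_k\le C\eta b$, and the bound is at most
$Cd_ke^{-c/\sqrt\eta}\le d_k/2$.

\medskip\emph{Proof of S3.} Since $\psi=\pi_kF_k/\tau_k$,
\[
0\le L(\theta)-L^\circ=\sum_k\xi_k\big(\E_k(-\log\tau_k)-d_k\big)-\KL(\xi\|\pi)
\le\epsilon_b-\frac12\sum_k\xi_kd_k-\KL(\xi\|\pi).
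\]
Thus $d_k=\epsilon_b$, and $|\pi_k-\xi_k|=\epsilon_b$ by Pinsker's inequality. S2 now
gives $\E_k(-\log\tau_k)=\epsilon_b$. A misclassified point of cluster $k$ has
$\tau_k\le1/2$, so $\err(\theta)=\epsilon_b$.

\medskip\emph{Proof of S4.} The fixed point equations imply
\[
|\pi_k-\xi_k|\le\sum_l\xi_l\E_l(1-\tau_l),\qquad
\pi_k\Sigma_k\succeq\xi_k\E_k\big[\tau_k(X-\mu_k)(X-\mu_k)\T\big].
\]
By S1, $\pi_k\le2\xi_k$ and $\E_k\tau_k\ge0.6$. When $Q_k$ is isotropic, (F2) shows
that a slab of half-width $0.1$ has probability at most $0.2$. Hence
$\Sigma_k\succeq c\tilde\Sigma_k$, that is, $\alpha_k\le C$. By S2,
$\E_k(-\log\tau_k)=\epsilon_b$. This gives $\err(\theta)=\epsilon_b$ and
$|\pi_k-\xi_k|=\epsilon_b$.

It remains to bound $d_j$. Use coordinates in which $\kappa_j=(0,I)$. Then
$\tilde\Sigma_j\preceq CI$ and $|\tilde\mu_j|^2\le2d_j\le b$. Let
$h(x)=x\T Ax-\tr A+v\T x$ with $A$ symmetric and $\|A\|_F,|v|\le1/4$. The fixed point
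equations give $\sum_k\xi_k\E_k[\tau_jh]=0$. Completing the square shows that
$F_je^{\pm h}\le CF^\pm$ for Gaussian densities $F^\pm$ with $B(F_j,F^\pm)\le C$. By
Lemma~\ref{lem:geo}(c), $B(F^\pm,G_k)\ge c_1b$ for $k\ne j$, and this defines $c_1$. By
concavity of the logarithm,
\[
\pm\tau_jh\le\tau_j\log(1+e^{\pm h})\le\log(1+\tau_je^{\pm h})
\le C\log\Big(1+\frac{F^\pm}{\pi_kF_k}\Big).
\]
So S2 gives $\E_k[\tau_jh]=\epsilon_b$ for $k\ne j$, and then also
$\E_j[\tau_jh]=\epsilon_b$. Under $Q_j$ the variance of $h$ is at most $Cb$ by (F1),
and the variance of $\tau_j$ is $\epsilon_b$. Since $\E_j\tau_j\ge0.6$, it follows that
$\E_jh=\epsilon_b$. Taking the supremum over $A$ and $v$,
\[
|\tilde\mu_j|+\|\tilde\Sigma_j+\tilde\mu_j\tilde\mu_j\T-I\|_F=\epsilon_b,
\]
and therefore $d_j=\epsilon_b$.
\end{proof}

\begin{remark}[Optimality]\label{rmk:opt}
The condition $D_*\ge C_0/\xi_*$ has the right order in every dimension. Let $Q$ have
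one centred exponential coordinate and $p-1$ independent standard normal ones. In the
first coordinate, mix $G=\phi(\cdot\,;0,1)$ with a small weight of
$F=\phi(\cdot\,;0,2)$. This increases the likelihood, because $\int(F/G)\,dQ=\infty$.
So $L_2(Q)-L_1(Q)\ge c$ for all $p$, and Theorem~\ref{thm:nec} gives failure for
$D_*<c/\xi_*-1/2$. The exponent in \eqref{eq:lc} also has the right order. Two equally
weighted Laplace clusters of variance one have Bayes error
$\frac12e^{-\Delta_*/\sqrt2}$.
\end{remark}

\begin{remark}[The thin-shell theorem is needed]\label{rmk:shell}
Let $Q$ be isotropic and log-concave, and let $F$ be the centred Gaussian density with
inverse covariance matrix $(1+1/(2\sqrt p))I$. Then
$\log(F/G)\ge(p-|x|^2)/(4\sqrt p)-1/16$, and so
\[
\Gamma_1(Q)\ge\frac{\E\big||X|^2-p\big|}{8\sqrt p}-\frac1{16}.
\]
By \eqref{eq:L2L1} and Theorem~\ref{thm:nec}, any dimension-free recovery theorem for
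log-concave clusters implies $\E||X|^2-p|\le C\sqrt p$. This is the thin-shell theorem,
whose history is described in \cite{bkl}.
\end{remark}

\section{Gaussian and Student-t mixtures compared}\label{sec:t}

Mixtures of t-distributions are usually motivated by robustness against outliers
\cite{pm}. The splitting gain shows a different advantage, which grows with the
dimension.

\begin{assumption}\label{asm:scale}
$Q_k$ is the law of $\tilde\mu_k+R\,\tilde\Sigma_k^{1/2}Y_k$, where $Y_k$ is isotropic
and log-concave. The scale $R>0$ is independent of $Y_k$ and not constant, with
$\E R^2=1$ and $\E(R^4+R^{-4})<\infty$.
\end{assumption}

Examples are Student-t clusters with more than four degrees of freedom, and
contaminated normal clusters. In this section constants may depend on the law of $R$,
and in part (a) of Theorem~\ref{thm:t} on $\nu$. They never depend on $p$ or $\gamma$.

\begin{lemma}\label{lem:scale}
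For $Y$ isotropic and log-concave, and any $(\mu,\Sigma)$,
\[
\Big\|\sup_{u>0}\Big(\log\frac{\phi(Y;\mu,\Sigma/u)}{\phi(Y;0,I)}\Big)_+\Big\|_2\le C .
\]
\end{lemma}

\begin{proof}
Moving $\log u$ by $z$ from its optimal value lowers the log-density by
$\frac p2(e^z-1-z)$. So restricting to $u_i=e^{i/\sqrt p}$, $i\in\mathbb Z$, loses at
most $1/2$. Let $i_0$ minimise $S(\Sigma/u_i,I)$. By the triangle inequality for
$\sqrt S$,
\[
4S(\Sigma/u_i,I)\ge S(\Sigma/u_i,\Sigma/u_{i_0})
=p\log\cosh\frac{i-i_0}{2\sqrt p}\ge c|i-i_0| .
\]
So the $i$th density has Bhattacharyya distance at least $c|i-i_0|$ from
$\phi(\cdot\,;0,I)$. By \eqref{eq:mid} and Lemma~\ref{lem:tail}(a), the $i$th positive
part has second moment at most $Ce^{-c\sqrt{|i-i_0|}}$. Sum over $i$.
\end{proof}

\begin{theorem}[An exponential gap]\label{thm:t}
Let Assumption~\ref{asm:scale} hold.
\begin{enumerate}[label=(\alph*)]
\item Take the $t_\nu$ generator, with any fixed $\nu>0$. If $s\ge0$ and
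$\log\Delta_*\ge C(1+s)/\xi_*$, then every $\theta$ with
$L(\theta)\ge L(\tilde\theta)-s$ has $\err(\theta)\le C(1+s)/\log\Delta_*$.
\item Take the Gaussian generator, $K=2$, $\xi_1=\xi_2$ and
$\tilde\Sigma_1=\tilde\Sigma_2=I$. There are $\eta,c,C>0$ such that, for $p\ge C$ and
$\gamma\in[C,\infty]$, every $\theta\in\Theta_\gamma$ with
$L(\theta)\ge\sup_{\Theta_\gamma}L-1$ satisfies
\begin{align*}
\err(\theta)&>\eta&&\text{if }\ \Delta_*^2\le c\,p\min(\gamma,e^{cp}),\\
\err(\theta)&\le\eta/2&&\text{if }\ \Delta_*^2\ge Cp\min(\gamma,e^{Cp}).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has four steps.
\begin{description}
\item[S1] $\Gamma_2\le C$ for the $t_\nu$ generator, and $\Gamma_2\le Cp$ for the
Gaussian one.
\item[S2] Part (a) and the second claim of (b) hold.
\item[S3] Let $\ell_0=-\frac p2\log(2\pi e)$. There is $a>0$, depending only on $R$,
such that the first condition in (b) implies
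$\sup_{\Theta_\gamma}L\ge\ell_0+ap/2-\log2$.
\item[S4] In the setting of (b), for small $\eta$, $\err(\theta)\le\eta$ implies
$L(\theta)\le\ell_0+Cp\sqrt\eta+\log2$.
\end{description}
For small $\eta$ and large $p$, S3 and S4 give the first claim of (b).

\medskip\emph{Proof of S1.} By affine invariance let $X=RY$ and
$\tilde\kappa=(0,I)$. Put $\chi(u)=\frac\nu2(u-1-\log u)$. A direct maximisation gives
the familiar representation of the $t_\nu$ density,
\[
\log f(x;\mu,\Sigma)=c_{\nu,p}+\max_{u>0}\big\{\log\phi(x;\mu,\Sigma/u)-\chi(u)\big\}.
\]
Use $\chi\ge0$ in the numerator, and $u=R^{-2}$ in the denominator. Then
\[
\log\frac{f(X;\mu,\Sigma)}{f(X;0,I)}\le
\sup_{u>0}\log\frac{\phi(Y;\mu/R,\Sigma/u)}{\phi(Y;0,I)}+\chi(R^{-2}).
\]
Apply Lemma~\ref{lem:scale} conditionally on $R$. For the Gaussian generator the same
inequality holds with $\chi(R^{-2})$ replaced by $(R^2-1)|Y|^2/2-p\log R$, whose $L^2$
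norm is at most $Cp$.

\medskip\emph{Proof of S2.} For (a), use Theorem~\ref{thm:suff}(a) with
$\rho=\Delta_*$. Markov's inequality allows $\eps=1/\Delta_*$.

For (b), if $\Delta_*^2\ge e^{Cp}$, use Theorem~\ref{thm:suff}(b). Suppose instead that
$\Delta_*^2\ge Cp\gamma$, and let $\lambda$ be the smallest eigenvalue of
$\Sigma_1,\Sigma_2$. Then
\[
-\tfrac p2\log(2\pi\lambda)\ge L(\theta)\ge L^\circ-1=\ell_0-\log2-1 ,
\]
so $\lambda\le4e^3$ and all eigenvalues are at most $4e^3\gamma$. Each $\mu_j$ is at
distance at least $\Delta_*/2$ from one of the $\tilde\mu_k$, and for this $k$ we get
$B(F_j,G_k)\ge\Delta_*^2/(128e^3\gamma)$. Apply Proposition~\ref{prop:main}.

\medskip\emph{Proof of S3.} Split the range of $R$ at a threshold into two events with
probabilities $w_1,w_2>0$. Let $v_1<v_2$ be the conditional means of $R^2$. By Jensen's
inequality, $a:=-\frac12\sum_jw_j\log v_j>0$. Put $d=\tilde\mu_2-\tilde\mu_1$,
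$\rho=apv_1/2$, and
\[
\pi_j=\tfrac12,\qquad\mu_j=\tilde\mu_1,\qquad\Sigma_j=v_j(I+dd\T/\rho),\qquad j=1,2 .
\]
This fit ignores the two clusters and sorts the points by their scale. On the $j$th
event use $\psi\ge F_j/2$. By \eqref{eq:stretch} the fit has log-likelihood at least
\[
\ell_0+ap-\frac\rho{2v_1}-\frac12\log(1+\Delta_*^2/\rho)-\log2 .
\]
Here $\rho/(2v_1)=ap/4$. For small $c$ and large $C$, the first condition in (b) makes
$\frac12\log(1+\Delta_*^2/\rho)\le ap/4$. It also makes the eigenratio, which is at
most $(v_2/v_1)(1+\Delta_*^2/\rho)$, at most $\gamma$.

\medskip\emph{Proof of S4.} Number the components so that $T_k=\{\cl=k\}$ has
$Q_k(T_k)\ge1-2\eta$. As $\psi\le2F_{\cl}$ and $\E_k\log G_k=\ell_0$,
\[
L(\theta)\le\ell_0+\log2+
\max_k\big\{\E_k[W_{kk}\ind_{T_k}]+\E_k[W_{k,3-k}\ind_{T_k^c}]\big\}.
\]
The last expectation is at most $\Gamma_2\sqrt{2\eta}\le Cp\sqrt\eta$. Let
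$l(x)=e\T(x-\mu_k)$ with $|e|=1$. Then $\E_kl^2\ge1$ and
$\E_kl^4\le C(\E_kl^2)^2$. By the Cauchy--Schwarz inequality,
$\E_k[l^2\ind_{T_k}]\ge1-\zeta$ with $\zeta=C\sqrt\eta$. Let $a_i$ be the eigenvalues
of $\Sigma_k^{-1}$ and $r=Q_k(T_k)$. Maximising over each $a_i$,
\[
\E_k[W_{kk}\ind_{T_k}]\le\frac12\sum_i\big(r\log a_i-(1-\zeta)a_i+1\big)
\le\frac p2\Big(r\log\frac r{1-\zeta}+1-r\Big)\le Cp\sqrt\eta .\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:t}(b) applies when $Y_k$ is Gaussian and $R$ takes two values. So the
failure comes from variation of scale within a cluster and does not require heavy
tails. The theorem also shows that the ERC matters for the population problem, where
the likelihood is bounded. A fixed $\gamma$ lowers the critical distance from
$e^{\Theta(p)}$ to the order $\sqrt{\gamma p}$.
\end{remark}

\section{Finite sample recovery}\label{sec:sample}

Proposition~\ref{prop:main} is deterministic, so it applies to the empirical
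distribution. The splitting gain of an empirical distribution is finite once the
scatter matrices are bounded below, and the ERC supplies such a bound.

\begin{lemma}\label{lem:emp}
Let $X_1,\dots,X_m$ be i.i.d., isotropic and log-concave, and let $\Lambda\ge2$. With
probability at least $1-C/m$,
\[
\sup_{\mu,\;\Sigma^{-1}\preceq\Lambda I}\ \frac1m\sum_{i=1}^m
\Big(\log\frac{\phi(X_i;\mu,\Sigma)}{\phi(X_i;0,I)}\Big)_+
\le C\Big(1+\frac{p^2\log(p\Lambda)}m\Big).
\]
\end{lemma}

\begin{proof}
We bound the two terms of \eqref{eq:split} separately. By (F1), $|X_i|$ has exponential
concentration. So with probability at least $1-C/m$ all points lie in the ball $T$ of
radius $r_0=\sqrt p+m^{1/8}$.

\emph{The term $h$.} Let $V(x)=(x,xx\T-I)$, a vector of dimension at most $2p^2$. By
(F1), $\E VV\T\preceq CI$, and on $T$ we have $|V|^2\le r_1:=C(p^2+\sqrt m)$. The
matrix Chernoff inequality \cite[Theorem~1.1]{tropp} gives, for $t\ge Cm$,
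\[
\Pr\Big\{\Big\|\sum_i\ind_T(X_i)V(X_i)V(X_i)\T\Big\|_{op}>t\Big\}\le2p^2\,2^{-t/r_1}.
\]
Take $t=C(m+p^2\log(2p))$. The right side is at most $C/m$, as one sees by treating
$p^2\ge\sqrt m$ and $p^2<\sqrt m$ separately. If $\E h=0$, then $h=0$ by \eqref{eq:h}.
Otherwise $h_+\le(h-\E h)^2/(4|\E h|)$. By \eqref{eq:h}, $h-\E h$ is a linear form in
$V$ with squared norm at most $C|\E h|$. Hence $\sum_ih_+(X_i)\le Ct$, simultaneously
for all $(\mu,\Sigma)$.

\emph{The term $U$.} If $|\mu_i|>r_0+C\sqrt{p\log\Lambda}$ for some $i\in J$, then
$U\le0$ on $T$. The remaining functions $U$ are bounded on $T$ by $(mp\Lambda)^C$. They
lie in the space of quadratic polynomials, of dimension at most $3p^2$. So they contain
a $1$-net for the supremum norm on $T$, of cardinality $N$ with
$\log N\le Cp^2\log(mp\Lambda)$. By \eqref{eq:U}, $\E e^{U_+/2}\le2$. Chernoff's bound
and a union bound show that, with probability at least $1-e^{-m}$, every member of the
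net satisfies $\sum_iU_+(X_i)\le C(m+\log N)$. Finally,
$p^2\log m\le m+2p^2\log p$.
\end{proof}

\begin{theorem}[Finite samples]\label{thm:sample}
Let Assumption~\ref{asm:lc} hold, with $\tilde\theta\in\Theta_\gamma$ and
$\gamma<\infty$. Let $X_1,\dots,X_n$ be i.i.d.\ from $P$, and suppose that
\[
D_*\ge\frac{CKw_n}{\xi_*},\qquad\text{where}\quad
w_n=1+\frac{p^2\log(\gamma p/\xi_*)}{n\xi_*}.
\]
With probability at least $1-C/(n\xi_*^2)$, the following holds for every
$\theta\in\Theta_\gamma$ with $\ell_n(\theta)\ge\ell_n(\tilde\theta)$, and hence for
the constrained ML estimator.
\begin{enumerate}[label=(\alph*)]
\item At most a fraction $CKw_n/D_*$ of the sample is misclassified.
\item If $n\xi_*\ge Cp^2\log(\gamma p/\xi_*)$, then
$\err(\theta)\le C'e^{-c'\sqrt{B_*}}$, where $C',c'>0$ depend only on $\xi_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale so that the eigenvalues of the $\tilde\Sigma_k$ lie in $[1,\gamma]$. Let $z_i$
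be the cluster of $X_i$, and $n_k$ the size of cluster $k$. The following events hold
with probability at least $1-C/(n\xi_*^2)$:
\begin{itemize}
\item $|n_k-n\xi_k|\le n\xi_k/2$ for all $k$;
\item the average of $|\tilde\Sigma_{z_i}^{-1/2}(X_i-\tilde\mu_{z_i})|^2$ is at most
$2p$;
\item no interval of length $1/(4K)$ contains the first coordinates of more than
$n/(2K)$ points.
\end{itemize}
The first two follow from Chebyshev's inequality. The third follows from the
Dvoretzky--Kiefer--Wolfowitz inequality, since by (F2) the first coordinate has density
at most one.

(a) Let $\lambda$ be the smallest eigenvalue of $\Sigma_1,\dots,\Sigma_K$. By the third
event, at least half of the points are at distance at least $1/(8K)$ from all $\mu_j$.
Therefore
\[
-\frac p2\log(2\pi\lambda)-\frac1{256K^2\gamma\lambda}\ge\ell_n(\theta)
\ge\ell_n(\tilde\theta)\ge-\frac p2\log(2\pi\gamma)-p-\log\frac1{\xi_*}.
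\]
For $y=\gamma/\lambda$ this reads
$y\le256K^2\gamma^2(\frac p2\log y+p+\log(1/\xi_*))$. Hence
$y\le\Lambda:=(\gamma p/\xi_*)^C$, and
$\Sigma_j^{-1}\preceq\Lambda\tilde\Sigma_k^{-1}$ for all $j,k$. The density $H$ that
\eqref{eq:mid} associates with $F_j$ and $G_k$ obeys the same bound.

Apply Lemma~\ref{lem:emp} to each cluster, conditionally on the labels. The restricted
splitting gain of the empirical clusters, with references $G_k$, satisfies
$\Gamma\le K\Gamma_1\le CKw_n$. The empirical proportions are at least $\xi_*/2$. By
the first event, $\ell_n(\tilde\theta)$ is at least the empirical version of
$L^\circ$ minus one. Proposition~\ref{prop:main} with $b=D_*/4$, $s=1$ and $\eps=0$
gives the claim.

(b) Now $w_n\le2$, so Proposition~\ref{prop:main} also applies with the smaller level
$b=CK/\xi_*$. The set $\{\pi_kF_k>e^{-b/2}G_k\}$ then contains at least $0.68\,n_k$
points of cluster $k$. Sets defined by a quadratic inequality have
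Vapnik--Chervonenkis dimension at most $3p^2$, and $n_k\ge Cp^2$. So their empirical
and true probabilities differ by at most $0.1$, uniformly, with probability at least
$1-e^{-cn_k}$ \cite{vw}. Lemma~\ref{lem:tail}(c) gives
\[
\KL(G_k\|F_k)+\log(1/\pi_k)\le t:=C/\xi_*^2 .
\]
By Lemma~\ref{lem:geo}(b),(c), $B(F_j,G_k)\ge b':=B_*/C_t-1$ for $j\ne k$. A point of
cluster $k$ can be misclassified only if $W_{kj}\ge-b'$ for some $j\ne k$, or if
$W_{kk}<t-b'$. The first event is bounded by \eqref{eq:mid} and
Lemma~\ref{lem:tail}(a), and the second by Lemma~\ref{lem:tail}(b).
\end{proof}

\section{Conclusion}\label{sec:concl}

The separation that a misspecified mixture likelihood needs is determined by how much
it can gain from splitting one cluster. This can be far smaller than the divergence of
the cluster from the model. The uniform distribution on a cube has Kullback--Leibler
divergence of order $p$ from the nearest Gaussian, yet Gaussian mixtures recover such
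clusters at a separation independent of $p$. They need exponential separation for
clusters of varying scale, and t-mixtures remove this defect.

Several questions remain. The constants are not optimised, so the results identify
orders of magnitude and are not numerical rules. The lower bound in
Theorem~\ref{thm:nec} concerns an unfavourable arrangement of three clusters, and other
arrangements may need less separation. Clusters with atoms have infinite splitting gain
unless the scatter matrices are bounded below, as in Section~\ref{sec:sample}. For
t-mixtures we prove only a population error bound of order $1/\log\Delta_*$. Finally,
Theorem~\ref{thm:lc} shows that an EM fixed point is either nearly correct or has a
likelihood deficit of order $\xi_*D_*$. Poor local maxima occur even in correctly
specified Gaussian location mixtures \cite{jin}, and the results here do not provide an
initialisation that avoids them.

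\end{document}
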